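# Loading Random Tasks into Shallow 1-Dimensional Networks: Communication Distance Independent of Task Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Judd showed that a processor loading a random task into a shallow 1-dimensional network needs to communicate over an expected distance that is independent of the width. His bound grows exponentially with the task size $t$, and his argument gives exponential growth in the depth $d$ as well. It also averages over tasks almost none of which can be loaded.

We remove the dependence on $t$, and we do so for tasks conditioned to be loadable. In Judd's regular fan-in-2 networks, with linearly separable or arbitrary Boolean nodes, the expected distance is at most $d+2^{O(\min(d,t)^2)}$. For the leftmost processor, the one he studied, the additive $d$ disappears. On unconditioned random tasks, the same algorithm finds the exact minimum number of errors within expected distance $d+2^{O(\min(d^2,t)^2)}$. Bounds free of $t$ also hold for other architectures with bounded bandwidth and bounded receptive fields, provided the output nodes feed nothing else and can be made constant. As in Judd's model, local computation is free.

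## 1 Introduction

A shallow 1-dimensional network is a strip of fixed depth and arbitrary width $n$. Such a network can be loaded serially in time linear in $n$ [Jud88, Jud90]. In [Jud91], Judd gave each output its own processor and asked how far a processor must look before it can safely commit to a node function. For random tasks of $t$ items at depth 3, he obtained an expected distance of order $2^{2(t-1)}$. The argument waits for two adjacent outputs whose required responses are constant. At depth $d$ it needs $d-1$ such outputs and gives about $2^{(d-1)(t-1)}$. We know of no later improvement.

That result leaves three things unsettled. First, a wide random task is almost never loadable, and the theorem does not cover the distribution conditioned on loadability. (Judd notes that unsolvable instances make the question trivial, and his experiments discard runs that end for that reason.) Second, the bound is unlimited in $t$, although the distances he measured are small. He also remarks, without proof, that there is a bound $f(t)$ free of the depth, and he leaves the scaling with depth for later work. Third, the analysis does not address tasks on which some errors are unavoidable.

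This paper treats all three. For Judd's regular networks and both of his node function sets, we bound the leftmost processor's expected distance by a function of $\min(d,t)$ alone. Other processors pay at most $d$ more. This holds for random loadable tasks, and for exact error minimization on unconditioned random tasks. We also supply the coordination between processors that [Jud91] omits.

Splitting a chain at a recognizable piece of data is Judd's idea. It reappears in the "barriers" of Viterbi decoding [LK10, LS21], whose name we borrow. We handle the conditioning by local modification, as in the finite-energy arguments of percolation theory [NS81]. Expected time per processor is also studied as node-averaged complexity [BBK+23], though there the input is worst-case. What is new here is a pair of barriers: one whose probability does not decay with $d$, and one whose probability does not decay with $t$ even when the responses are pure noise.

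## 2 Shallow 1-D Loading

### 2.1 Loading

The *regular network* of depth $d$ and width $n$ has inputs $(0,p)$ for $1\le p\le n+d$, and nodes $(l,p)$ for $1\le l\le d$ and $1\le p\le n+d-l$. Node $(l,p)$ has *left input* $(l-1,p)$ and *right input* $(l-1,p+1)$. The nodes with second coordinate $p$ form *column* $p$. Signals therefore never travel to the right.

Output $k$ is the node $(d,k)$. Its *support cone* consists of the nodes $(l,p)$ with $k\le p\le k+d-l$, and it reads inputs $k,\dots,k+d$. The node function set is either the 14 linearly separable functions of two bits or all 16 Boolean functions. With $d=3$ these are the networks examined in [Jud91].

A *task* is a list of $t\ge1$ items, each consisting of a stimulus in $\{0,1\}^{n+d}$ and a response in $\{0,1\}^n$. Write $[k]=\{1,\dots,k\}$. We identify the *signal* on a wire with the set of items on which it is 1. A task is thus given by stimulus signals $x_p\subseteq[t]$ and response signals $y_k\subseteq[t]$.

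An *assignment* gives every node a function. An *error* is a pair (item, output) at which the network disagrees with the response.

**Optimal 1-D Loading:**
Instance: A width $n$ and a task.
Objective: Find an *optimal* assignment, meaning one with the fewest errors.

A task is *loadable* if the optimum is zero. On such tasks this is Judd's problem.

A *random task* has independent uniform bits. A *random loadable task* is a random task conditioned on being loadable. The two distributions are very different. For $t\ge2$, the first two items contradict each other at a given output with probability $2^{-d-2}$. A random task is therefore loadable with probability at most $(1-2^{-d-2})^{n/(d+1)}$.

### 2.2 Model of Computation

There are $n$ processors in a line, each knowing the architecture and its own position. Processor $i$ holds $x_i,\dots,x_{i+d}$ and $y_i$. It must choose the functions of column $i$, and processor $n$ also takes the columns beyond $n$. In one step a processor may send a message to each neighbour. Computation is free.

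Let $T_i$ be the number of steps before processor $i$ makes its irrevocable choice. It goes on relaying messages afterwards. Like Judd's communication complexity, $T_i$ measures distance and does not charge for message length. In $r$ steps processor $i$ can collect the data of processors $i-r,\dots,i+r$, using messages of $2t$ bits. Section 5 considers one-bit links.

### 2.3 Question and Approach

Our aim is to establish the following.

**Claim 1** *In regular networks, this machine solves optimal 1-D loading on every task. On random tasks, and also on random loadable tasks, each processor's expected number of steps is bounded by a function of $d$ alone.*

An algorithm that is correct on every task makes only choices that are safe in Judd's sense: they extend to a solution whatever the unseen data may be. The next two theorems concern one such deterministic algorithm, and they imply the claim. Throughout, $m=\min(d,t)$, and the constants hidden in the theorems are absolute.

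**Theorem 2** *For a random loadable task on a regular network, let $\Lambda=32m\,2^{10m^2}$. For every processor $i$ and every $r\ge0$,*

$$\Pr\big[\,T_i\ge \min(i,d)+\Lambda+r\,\big]\le 2e^{-r/\Lambda}.\tag{1}$$

*In particular, $\mathbb E\,T_i\le\min(i,d)+3\Lambda$, and so $\mathbb E\,T_1=2^{O(\min(d,t)^2)}$.*

**Theorem 3** *For a random task on a regular network, (1) holds with $\Lambda=2^{O(\min(d^2,t)^2)}$.*

Independence of $t$ does not need the regular wiring. Say that a feed-forward architecture has *bandwidth* $b\ge1$ if the cones of outputs more than $b$ apart share no node. In this setting processor $i$ holds the data of cone $i$ and must determine the functions of all nodes in that cone.

**Theorem 4** *Consider an architecture of bandwidth $b$ with Boolean inputs and outputs and any node function set. Suppose that output nodes feed no other node and can be assigned either constant. Suppose also that each cone reads at most $\rho$ inputs and can compute at most $H\le 2^{2^\rho}$ Boolean functions. Then there is an algorithm that finds an optimal assignment for every task and has $\mathbb E\,T_i\le 3bq^b$. Here $q=\min(2^{t-1},H)$ for random loadable tasks, and $q=\min(2^{t-1},2^{2^\rho})$ for random tasks.*

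The proofs have two parts. We first reduce loading to finding places where the network can be cut, and give three local certificates for such places. We then show that the certificates occur often.

## 3 Cut Finding

In this section the network is regular and $2\le j\le n$.

An assignment is *cut at $j$* if every node in column $j-1$ ignores its right input. Position $j$ is *safe* for a task if every optimal assignment can be turned into an optimal assignment cut at $j$ by changing only columns less than $j$.

A set of positions divides the columns into *segments*, with a new segment starting at each position in the set. To *solve* a segment is to assign its nodes so as to minimize the errors of its own outputs. Except in the last segment, we require the final column to ignore its right inputs. Solving a segment uses only the data of its own processors.

**Lemma 5** *If the columns are divided at any set of safe positions, then solving each segment separately gives an optimal assignment.*

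**Proof**: Start with an optimal assignment and impose the cuts from right to left. Imposing a cut at $j$ changes only columns less than $j$, so it preserves the cuts already made. Hence some optimal assignment has all the cuts. Among assignments with all the cuts, the number of errors is a sum of one term per segment, each depending only on that segment's nodes. □

A *barrier* is a condition on the data near $j$ that makes $j$ safe. In Sections 3.1 and 3.2, conditions that refer to positions less than 1 are dropped.

### 3.1 Flat Barriers

The first barrier is essentially Judd's. There is a *flat barrier* at $j$ if $y_{j-d}=\dots=y_{j-1}=\emptyset$.

**Lemma 6** *Any assignment can be changed, in columns less than $j$, so that it is cut at $j$, outputs $j-d,\dots,j-1$ are constantly 0, and all other cones are untouched. Hence a flat barrier makes $j$ safe.*

**Proof**: Assign the constant 0 to those output nodes and to all of column $j-1$. None of these nodes lies in another cone. At a flat barrier the change creates no error. □

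### 3.2 Fountains

A flat barrier constrains $d$ outputs, so it becomes rare as the network gets deeper. We now get the same effect by constraining only $10t$ signals. The idea is to manufacture about $d$ arbitrary responses from one short stretch of stimuli.

The manufacturing is done by a *pump*. This is an array with rows $l=0,1,2,\dots$ and cells $u=1,\dots,2t$ in each row. Cell $u$ reads cell $u$ of the previous row and, if $u>1$, cell $u-1$ of the previous row. In row 0, cell $u$ holds the signal $K_u=[\lceil u/2\rceil]$. Cell $2t$ is the *mouth*.

**Lemma 7** *For any signals $Y_0,Y_1,\ldots\subseteq[t]$, the cells of a pump can be given linearly separable functions so that the mouth holds $Y_s$ in row $2t+2s$, for every $s\ge0$.*

**Proof**: Say that cell $u$ of row $l$ lies on diagonal $\delta=l-u$. Let $g$ and $h$ be the signals it reads from cells $u$ and $u-1$ respectively. Thus $g$ comes from diagonal $\delta-1$ and $h$ from diagonal $\delta$.

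Cells with $u=1$ or $\delta<0$ copy $g$, so they hold $K_u$. The other cells compute as follows.

| | $u$ odd | $u$ even |
|---|---|---|
| $\delta$ even | $g\setminus h$ | either $h$ or $g\setminus h$, as we choose |
| $\delta$ odd | $g\cup h$ | $h$ |

All these operations are linearly separable.

We first show that every odd diagonal holds $K_1,\dots,K_{2t}$, whatever the choices. This is true of diagonal $-1$. Suppose it is true of diagonal $2s-1$. Let $V_1,\dots,V_{2t}$ be the signals on diagonal $2s$, and put $V_0=\emptyset$. Then for $1\le k\le t$,

$$V_{2k-1}=[k]\setminus V_{2k-2},\qquad V_{2k}=V_{2k-1}\ \text{ or }\ [k]\setminus V_{2k-1}.$$

By induction $V_{2k}\subseteq[k]$, and so $k\in V_{2k-1}\subseteq[k]$. Now move along diagonal $2s+1$, whose first cell holds $[1]$. For $k\ge2$, cell $2k-1$ computes $V_{2k-1}\cup[k-1]=[k]$. Each even cell copies its predecessor on the diagonal. So the signals $K_u$ are restored.

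Next we show, by induction on $k$, that the choices on diagonal $2s$ can make $V_{2k}$ equal to any $Y\subseteq[k]$. If $k\in Y$, arrange that $V_{2k-2}=[k]\setminus Y$ and take the first option in cell $2k$. If $k\notin Y$, arrange that $V_{2k-2}=Y$ and take the second.

Finally, $V_{2t}$ is the signal at the mouth in row $2t+2s$. □

Now let $d\ge2t$, and put $z=j-d-4t$ and $\alpha=\lceil(d-2t)/2\rceil$. There is a *fountain* at $j$ if both of the following hold.

- The stimulus signals $x_{j-4t},\dots,x_{j-1}$ are $K_1,\dots,K_{2t},K_{2t},\dots,K_1$.
- The response signals are $\emptyset$ on the three blocks of $2t$ consecutive outputs that begin at $z$, at $z+2t+\alpha$, and at $j-2t$.

The *triangle* at $j$ consists of the points $(l,p)$ with $0\le l\le d$ and $j-4t-l\le p\le j-1$. Its bottom row consists of the $4t$ inputs just named, and its top row consists of outputs $z,\dots,j-1$.

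No other output depends on any point of the triangle. Indeed, an output $k\ge j$ uses only positions $p\ge j$, and an output $k<z$ uses in layer $l$ only positions $p\le k+d-l<j-4t-l$.

**Lemma 8** *If there is a fountain at $j$, the nodes of the triangle can be assigned so that they ignore all wires from outside it and outputs $z,\dots,j-1$ make no errors. This holds whatever the remaining responses are. Hence a fountain makes $j$ safe.*

**Proof**: If the triangle passes the left end of the network, extend the network and the task to the left so that the dropped conditions hold. Since signals never travel to the right, the extension can be deleted afterwards.

Row $l$ of the triangle has $4t+l$ cells. Whether we count from the left end of each row or from the right end, cell $u$ reads cells $u$ and $u-1$ of the previous row. So the first $2t$ cells of the rows form a pump, and the last $2t$ form a mirror-image pump. Delay the right pump by one row, by having its cells in row 1 repeat row 0. By Lemma 7, we may prescribe the left mouth in every even row $l\ge2t$ and the right mouth in every odd row $l>2t$.

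Between the pumps, row $l$ has $l$ *middle* cells. We pass from row $l$ to row $l+1$ as follows.

- If $l$ is even, every middle cell copies its left input. The new middle is the left mouth's signal followed by the old middle.
- If $l$ is odd, every middle cell copies its right input. The new middle is the old middle followed by the right mouth's signal.

The steps $l=0,\dots,2t-1$ insert $2t$ signals that we do not control. The steps $l=2t,\dots,d-1$ add $\alpha$ prescribed signals on their left and $d-2t-\alpha$ on their right. The top row therefore has the form

$$\underbrace{\text{pump}}_{2t}\quad\underbrace{\text{prescribed}}_{\alpha}\quad\underbrace{\text{uncontrolled}}_{2t}\quad\underbrace{\text{prescribed}}_{d-2t-\alpha}\quad\underbrace{\text{pump}}_{2t}.$$

Prescribe the required responses. The three remaining blocks are exactly those whose responses are $\emptyset$, so we reassign their output nodes the constant 0.

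Column $j-1$ is the right edge of the triangle. Installing these functions in any assignment therefore cuts it at $j$, changes only columns less than $j$, and creates no error. □

### 3.3 Copy Barriers

When responses are pure noise, a flat barrier becomes rare as $t$ grows. A correlation of order $1/\sqrt t$ between responses and stimuli does not. We show that such a faint correlation can force an exact cut.

Let $2d\le j\le n-d+1$, and put

$$P=\{j-d,\dots,j+d-1\},\qquad I=\{j-2d+1,\dots,j+d-1\}.$$

The set $I$ consists of the outputs whose cones meet the columns in $P$.

Call an assignment *transparent* if every node in the columns of $P$ copies its left input. Call it *faithful* if, for more than $3/4$ of all strings in $\{0,1\}^{n+d}$, output $k$ equals input $k$ simultaneously for all $k\in P$. Neither notion refers to the task.

**Lemma 9** *A faithful assignment can be cut at $j$, by changing only column $j-1$, without altering the function computed by any output.*

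**Proof**: By averaging, we can fix the inputs at positions $\ge j+d$ so that the outputs in $P$ reproduce the inputs in $P$ for more than $3/4$ of the $N=2^{2d}$ settings of those inputs. With this fixing, the columns to the right of $P$ carry constants. Each layer then acts as a map $\{0,1\}^P\to\{0,1\}^P$. The composition of these maps takes more than $3N/4$ values, so each of them does too.

Suppose that a node in one of the columns $j-d,\dots,j+d-2$ is not affine over $GF(2)$. Then it takes some value $v$ on exactly one of its four input pairs. Both of its inputs lie in $P$. The image of its layer's map therefore has at most $N/4$ points with $v$ in that coordinate, and at most $N/2$ points with the other value. This is a contradiction, so all these nodes are affine.

The cones of outputs $k=j-d,\dots,j-1$ lie within these columns. Each such output is thus an affine function that agrees with input $k$ on more than half of all strings. Distinct affine functions agree on at most half, so output $k$ equals input $k$ identically.

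Outputs $k<j-d$ do not read inputs at positions $\ge j$. Hence no output less than $j$ depends on those inputs. Set those inputs to 0, and let $c_l$ be the resulting value at $(l,j)$. Replace the function $f(g,h)$ of each node $(l,j-1)$ by $f(g,c_{l-1})$, which is a function of one bit and so is linearly separable. Outputs less than $j$ now behave as though those inputs were 0, which changes nothing. The other outputs do not use column $j-1$. □

There is a *copy barrier* at $j$ if every unfaithful assignment makes more errors on the outputs in $I$ than every transparent assignment does. This can be checked from the data of the processors in $I$.

**Lemma 10** *A copy barrier makes $j$ safe.*

**Proof**: An unfaithful assignment is strictly improved by making the columns of $P$ copy their left inputs, since this affects only outputs in $I$. So every optimal assignment is faithful, and Lemma 9 applies. □

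## 4 Proofs of Theorems

The algorithm *marks* a position $j\in\{2,\dots,n\}$ in any of the following cases:

- $d\ge2t$ and there is a fountain at $j$;
- $d<2t$ and there is a flat barrier at $j$;
- $t\ge6000d^3$ and there is a copy barrier at $j$.

Let $j^-$ be the last mark at or before $i$, or 1 if there is none. Let $j^+$ be the first mark after $i$, or $n+1$ if there is none. Processor $i$ collects data until it knows $j^-$, $j^+$ and the data between them. It then computes the lexicographically first solution of that segment and adopts its own part. All processors in a segment compute the same solution. By Lemmas 5, 6, 8 and 10, the result is optimal for every task.

In each of the three cases, whether $j$ is marked is determined by the data of processors $j-d-4m,\dots,j+m$. Processor $i$ never has to look more than $i-1$ places to the left. Therefore

$$T_i\le\min(i,d)+4m+R_i,\qquad\text{where } R_i=\max(i-j^-,\ j^+-1-i).\tag{2}$$

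If $R_i\ge r$ for an integer $r\ge1$, then one of the intervals $\{i-r+1,\dots,i\}$ and $\{i+1,\dots,i+r\}$ lies in $\{2,\dots,n\}$ and has no mark. It remains to bound the probability that a given interval $J\subseteq\{2,\dots,n\}$ of $r$ positions has no mark.

**Proof** of theorem 2: We use fountains if $d\ge2t$ and flat barriers otherwise. Let $D_j$ be the set of task bits that the barrier at $j$ constrains. Condition on all the bits outside $D_j$. The task is then uniform over the loadable ways of filling in $D_j$.

The barrier pattern is one of these ways. To see this, take any loadable filling and an assignment that loads it. Overwrite $D_j$ with the pattern, and modify the assignment by Lemma 8 or Lemma 6. The outputs covered by the lemma are now correct. Every other output has the same cone functions, stimuli and responses as before.

For a fountain, $|D_j|\le 10t^2=10m^2$, so there are at most $2^{10m^2}$ fillings.

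For a flat barrier, $D_j$ contains only response bits. A loadable filling is thus determined by the functions in the cones of at most $d$ consecutive outputs. These cones contain at most $\sum_{l=1}^d(2d-l)\le 3d^2/2$ nodes, so there are at most $\min(2^{dt},2^{6d^2})$ loadable fillings. Since $d<2t$, this is at most $2^{6m^2}$.

In either case,

$$\Pr[\text{barrier at } j\mid\text{all bits outside }D_j]\ge2^{-10m^2}.\tag{3}$$

Next we find many positions in $J$ whose sets $D_j$ are disjoint. For flat barriers, take every $d$-th position and note that $d\le2m$. For fountains, $D_j$ meets $D_{j'}$ only if $|j-j'|<4t$, or one of the three response blocks of $j$ meets a differently numbered block of $j'$. For a given $j$ this excludes at most $(8t-1)+6(4t-1)<32t$ positions $j'$, counting $j$ itself, so we can choose greedily. In both cases we obtain at least $r/(32m)$ positions.

Applying (3) to these positions one after another gives

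$$\Pr[J\text{ has no mark}]\le\big(1-2^{-10m^2}\big)^{r/(32m)}\le e^{-r/\Lambda}.$$

Hence $\Pr[R_i\ge r]\le2e^{-r/\Lambda}$, and rounding up extends this to all real $r\ge0$. Since $4m\le\Lambda$, (2) gives (1). Integrating (1) gives the bound on the expectation. □

**Proof** of theorem 3: If $d\ge2t$, then (3) is immediate for independent bits. The preceding argument gives $\Lambda=32t\,2^{10t^2}$.

If $d<2t$ and $t<6000d^3$, flat barriers spaced $d$ apart occur independently, each with probability at least $2^{-dt}$. We may take $\Lambda=4d\,2^{dt}$, and here $dt\le\min(2t^2,6000d^4)$.

Now let $t\ge6000d^3$ and $2d\le j\le n-d+1$. We show that the event $B$ of a copy barrier at $j$ has probability at least $\frac14e^{-12000d^4}$.

Put $\beta=\sqrt{6000d^3/t}\le1$. Let $Q$ be the following tilted distribution on tasks. Stimuli are uniform. Given the stimuli, response bits are independent. For $k\in P$, bit $k$ of each response equals bit $k$ of its stimulus with probability $(1+\beta)/2$. All other response bits are uniform.

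We use Hoeffding's inequality [Hoe63]: a sum of $N$ independent 0/1 variables exceeds its mean by $s>0$ or more with probability at most $e^{-2s^2/N}$, and likewise for falling below the mean.

Let $\sigma$ be an assignment to the cones of the outputs in $I$. These cones contain at most $4d^2$ nodes, so there are at most $16^{4d^2}\le e^{12d^2}$ choices of $\sigma$. Let $S(\sigma)$ be its number of errors on $I$. Let $M(\sigma)$ count the pairs (item, $k\in P$) at which output $k$ differs from input $k$.

Under $Q$ and given the stimuli, $S(\sigma)$ is a sum of at most $3dt$ independent 0/1 variables. Its mean is $c+\beta M(\sigma)$, where $c$ does not depend on $\sigma$. Thus

$$Q\big[\,|S(\sigma)-c-\beta M(\sigma)|\ge\beta t/16\,\big]\le2e^{-\beta^2t/(384d)}\le2e^{-15d^2}.$$

If $\sigma$ is transparent, then $M(\sigma)=0$. If $\sigma$ is unfaithful, each item independently contributes at least 1 to $M(\sigma)$ with probability at least $1/4$, so

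$$Q[M(\sigma)<t/8]\le e^{-t/32}\le e^{-15d^2}.$$

With $Q$-probability at least $1-3e^{-3d^2}>1/2$, none of these deviations occurs for any $\sigma$. In that case every transparent assignment has $S<c+\beta t/16$, and every unfaithful one has $S>c+\beta t/16$. Hence $Q[B]\ge1/2$.

Let $L$ be the density of $Q$ with respect to the uniform distribution. Under the uniform distribution, $L$ is a product of $2dt$ independent factors, each equally likely to be $1+\beta$ or $1-\beta$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le Q[B]^2\le\Pr[B]\;\mathbb E L^2=\Pr[B]\,(1+\beta^2)^{2dt}\le\Pr[B]\,e^{12000d^4}.$$

This is the required bound on $\Pr[B]$.

Copy barriers spaced $4d$ apart depend on disjoint data. All but at most $3d$ positions of $J$ satisfy $2d\le j\le n-d+1$. So with $\Lambda=16d\,e^{12000d^4}$, the interval $J$ has no mark with probability at most $e^{-(r-3d)/\Lambda}$. Since $4m+3d\le\Lambda$, (2) gives (1).

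In all three cases $\Lambda=2^{O(\min(d^2,t)^2)}$. □

**Proof** of theorem 4: Call an output *idle* if some constant makes no more errors there than any function its cone can compute. Divide the outputs into consecutive groups of $b$, the last possibly shorter. Call a group idle if all its outputs are.

Give each output in an idle group its best constant. Distinct maximal runs of non-idle groups have disjoint cones, so we minimize the errors of each run separately, breaking ties by a fixed rule. All remaining nodes get a default function. The result is optimal, because every run and every output of an idle group attains its own minimum.

A processor can determine its cone once it has seen the nearest idle group strictly to each side of its own group, or the end of the network.

Now condition on the stimuli and on all response signals except $y_k$. For a random loadable task, $y_k$ is uniform over at most $\min(2^t,H)$ signals, and these include both constants. For a random task, $y_k$ is constant with probability $2^{1-t}$. In that case we also have a second estimate. The items fall into at most $2^\rho$ classes according to the bits that cone $k$ reads. With probability at least $2^{-2^\rho}$, at least half the responses in every class are 0, and then the constant 0 is optimal.

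So under either distribution, output $k$ is idle with conditional probability at least $1/q$. A group is therefore idle with probability at least $q^{-b}$, given the status of the other groups. On each side the expected number of groups examined is at most $q^b$. Hence $\mathbb E\,T_i\le b(1+2q^b)\le3bq^b$. □

## 5 Comparing the Constants

The table compares upper bounds on expected distance in regular networks with $d,t\ge2$. The last column holds for both of our task distributions.

| Regime | Argument of [Jud91] | This paper |
|---|---|---|
| $d$ fixed, $t$ growing | $2^{\Theta(t)}$ | $O(1)$ |
| $t$ fixed, $d$ growing, leftmost processor | $2^{\Theta(d)}$ | $O(1)$ |
| $t$ fixed, $d$ growing, any processor | $2^{\Theta(d)}$ | $d+O(1)$ |

When $d$ and $t$ are comparable, both arguments give $2^{O(d^2)}$. The gain there lies in the conditioning and in the treatment of errors. For small parameters Theorem 4 has the better constants. At depth 3 it gives $6\min(2^{2(t-1)},H^2)$ for random loadable tasks, which is Judd's bound up to a constant factor, with a ceiling added.

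Judd proposed that the complexity has the form $\min(c(d,t),f(t),n)$. For the leftmost processor and random loadable tasks, Theorem 2 gives an upper bound of this form with $f(t)=2^{O(t^2)}$ and with $c=2^{O(d^2)}$ free of $t$.

The tail bound also controls the slowest processor. A union bound in (1), followed by integration, gives

$$\mathbb E\max_iT_i\le d+\Lambda\,(2+\ln 2n).$$

Finally, for loadable tasks the long messages are not essential. If $t\le d$, each message has only $2m$ bits. If $t>d$, use flat barriers alone, as the proof of Theorem 2 permits. Processor $k$ then needs to circulate only a flag saying whether $y_k=\emptyset$, together with the set of error-free assignments to its cone. This takes at most $1+2^{4d^2}$ bits and suffices to find an error-free solution of any segment. So on links carrying one bit per step, processor $i$ finishes a random loadable task in expected time at most $2m\min(i,d)+2^{O(m^2)}$. We do not claim a one-bit version of Theorems 3 and 4.

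## 6 Conclusions

In a regular 1-dimensional network of fixed depth, the expected distance needed to load a random loadable task stays bounded however many items are stored. The same is true of finding the best possible fit to pure noise. For a fixed number of items, depth costs at most an additive $d$, and the bound for the leftmost processor does not involve it at all.

These are bounds on communication. Treating computation as free is a real concession when $d$ grows, since loading deep triangular architectures is NP-complete [Sim94]. Our bounds in terms of $t$ alone use the regular wiring. For other architectures we have only Theorem 4, which does, however, allow real-valued hidden nodes.

We have proved no lower bounds, and our constants are far larger than the distances Judd measured. It remains open whether the true expected distance in regular networks is polynomial in $\min(d,t)$, and whether interior processors can avoid the additive $d$.
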